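\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm,indentfirst}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}

\title{A Short Proof of the Characterization of Separate Ratio-Type Copulas with Concave Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Separate Ratio-Type Copulas have the form $uv/(1-\theta f(u)g(v))$. Adwan and Sottocornola found all the admissible values of $\theta$ when $f$ and $g$ are concave, decrease strictly from $1$ to $0$, and satisfy an additional inequality involving their derivatives.

We give a short proof of their theorem. A single formula for the density gives sufficiency by inspection, and its values at three corners of the unit square give necessity. The argument also shows that, for concave nonincreasing generators going from $1$ to $0$ with finite $a=-f'(1)$ and $b=-g'(1)$, the admissible range is exactly $-1/(ab)\le\theta\le 1/\max\{a,b\}$, whether or not the additional inequality holds.
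\end{abstract}

\section{Introduction}

A copula describes how random variables depend on each other once their marginal distributions have been set aside \cite{N}. Before a parametric family can be used as a model, one has to know which values of the parameter actually produce a copula.

Write $I=[0,1]$ and $S=I^2$. A real function $C$ on $S$ is a bivariate copula when:
\begin{enumerate}
\item $C(u,0)=C(0,v)=0$, $C(u,1)=u$ and $C(1,v)=v$ for $u,v\in I$;
\item every rectangle $R=[u_1,u_2]\times[v_1,v_2]\subset S$ has nonnegative volume:
$$
V_C(R)=C(u_2,v_2)-C(u_2,v_1)-C(u_1,v_2)+C(u_1,v_1)\ge0 .
$$
\end{enumerate}

The \textit{Separate Ratio-Type Copulas} are the copulas of the form
\begin{equation}\label{eq_D}
D_\theta(u,v)=\frac{uv}{1-\theta f(u)g(v)}\,,\qquad (u,v)\in S,\quad \theta\in\mathbb R,
\end{equation}
where $0/0$ at the origin is read as $0$. The generators $f=1-u$, $g=1-v$ give the Ali--Mikhail--Haq family \cite{AMH}. Put
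$$
G=(f-uf')(g-vg')-2uvf'g',\qquad \alpha_1=\min_S G,\qquad \alpha_2=\max_S G .
$$
El Ktaibi, Bentoumi and Mesfioui \cite{KBM} showed that $1/\alpha_1\le\theta\le1/\alpha_2$ is sufficient for \eqref{eq_D} to be a copula, if the generators are strictly monotonic, vanish at $1$ and satisfy $fg/(f(0)g(0))\le1-uv$. Adwan and Sottocornola found that it need not be necessary in that setting. Their main result \cite[Theorem 7.1]{AS} says that it is necessary and sufficient under the following assumptions, in which $a=-f'(1)$ and $b=-g'(1)$:
\begin{itemize}
\item[B1.] $f(0)=g(0)=1$ and $f(1)=g(1)=0$.
\item[B2.] Both generators are strictly decreasing.
\item[B3.] Both generators are concave.
\item[B4.] $f\cdot(1-vg')+g\cdot(1-uf')\le\max\{a,b\}+1$.
\end{itemize}
As in \cite{AS}, $a$ and $b$ are real numbers; infinite slopes are treated separately in Remark \ref{rem_inf}. Derivatives at $0$ and $1$ are one-sided, and a formula containing $f'$ or $g'$ refers to the points where they exist. No further smoothness is assumed.

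The proof in \cite{AS} is built around $G$. It studies $G$ on the four edges of $S$, proves $fg\le\alpha_2(1-uv)$ by means of piecewise linear majorants and three cases, and compares the density with $1-\theta G$. These three steps become unnecessary when the density is written in the form \eqref{eq_c} below. Our aims are:
\begin{itemize}
\item To read off from \eqref{eq_c} the exact range of $\theta$ for concave nonincreasing generators satisfying B1, without using $G$ or B4 (Theorem \ref{th_range}).
\item To deduce the theorem of Adwan and Sottocornola (Theorem \ref{th_main}).
\end{itemize}

Two ideas are kept from \cite{AS}: necessity is tested on the boundary of $S$, and the two bounds in \eqref{eq_bounds} are theirs. For $\theta<0$, an expression equivalent to \eqref{eq_c} appears in a paper of El Ktaibi, Portaluri and Sottocornola \cite[proof of Lemma 3.1]{KPS}, where it justifies a change of generator. The observation made here is that, for concave generators, this expression settles the problem for both signs of $\theta$. The proofs below use no result from these papers.

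\section{The density}

Throughout the paper we write
$$
w=1-\theta fg,\qquad p=-uf',\qquad q=-vg' .
$$

\begin{rem}\label{rem_c}
Let $f$ and $g$ be Lipschitz. If $w>0$ on a closed rectangle $R\subset S$, then $V_{D_\theta}(R)=\iint_R c$, where
\begin{equation}\label{eq_c}
c=\frac{PQ+\theta pq}{w^3}\,,\qquad P=1-\theta g\,(f+p),\qquad Q=1-\theta f\,(g+q).
\end{equation}
\end{rem}

\begin{proof}
The quotient rule gives
$$
\frac{\partial D_\theta}{\partial u}=\frac vw\Bigl(1-\theta p\,\frac gw\Bigr),\qquad
\frac{\partial}{\partial v}\,\frac vw=\frac{Q}{w^2}\,,\qquad
\frac{\partial}{\partial v}\,\frac gw=\frac{g'}{w^2}\,.
$$
The bracket equals $P/w$, so by the product rule
$$
\frac{\partial}{\partial v}\frac{\partial D_\theta}{\partial u}
=\frac{Q}{w^2}\cdot\frac Pw-\frac vw\cdot\frac{\theta pg'}{w^2}=c .
$$
On $R$ the function $D_\theta$ is Lipschitz in $u$, and $\partial D_\theta/\partial u$ is Lipschitz in $v$ whenever $f'(u)$ exists. Integrating in $v$ and then in $u$ therefore gives $V_{D_\theta}(R)$.
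\end{proof}

\section{The role of concavity}

Let $f$ and $g$ be nonincreasing and satisfy B1 and B3. All the chords of $f$ have slopes in $[-a,0]$. Thus $f$ is Lipschitz, and the chord over $I$ shows that $a\ge1$. We also recall the standard fact that the derivative of a continuous concave function is continuous on the set where it exists, endpoints included.

\begin{rem}\label{rem_conc}
We have
\begin{equation}\label{eq_conc}
f\le a(1-u),\qquad 0\le p\le au,\qquad 1\le f+p\le a,
\end{equation}
and the same holds with $g,q,b,v$ in place of $f,p,a,u$.
\end{rem}

\begin{proof}
The first two statements follow from the bounds on the slopes, and their sum is $f+p\le a$. The tangent at $u$ lies above the graph and has height $f+p$ at $0$, so $f+p\ge f(0)=1$.
\end{proof}

\section{The range of the parameter}

\begin{theo}\label{th_range}
Let $f$ and $g$ be nonincreasing and satisfy B1 and B3, with $a$ and $b$ finite. Then
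$$
D_\theta\ \text{is a copula}\quad\Longleftrightarrow\quad -\frac1{ab}\le\theta\le\frac1{\max\{a,b\}}\,.
$$
\end{theo}

\begin{proof}
$\Longleftarrow)$ By \eqref{eq_conc} and $0\le f,g\le1$, the numerator of $c$ is nonnegative:
\begin{itemize}
\item if $\theta\ge0$, then $P\ge1-\theta a\ge0$, $Q\ge1-\theta b\ge0$ and $\theta pq\ge0$;
\item if $\theta<0$, then $P\ge1$, $Q\ge1$ and $\theta pq\ge\theta ab\ge-1$.
\end{itemize}
Moreover $\theta fg\le f/a\le1-u$, so $w\ge u$, and likewise $w\ge v$. Hence $w>0$ away from the origin and $0\le D_\theta\le\min\{u,v\}$, so $D_\theta$ is continuous on $S$. Rectangles that avoid the origin have nonnegative volume by Remark \ref{rem_c}, and the others by continuity. The boundary conditions follow from B1.

\medskip
$\Longrightarrow)$ At the corners $(1,0)$, $(0,1)$ and $(1,1)$ we have $w=1$, and $c$ is continuous there, with
$$
c(1,0)=1-\theta a,\qquad c(0,1)=1-\theta b,\qquad c(1,1)=1+\theta ab .
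$$
If one of these numbers were negative, a small rectangle at that corner would have negative volume by Remark \ref{rem_c}.
\end{proof}

\begin{ex}
Let $N>1$ and $f(t)=g(t)=\min\{1,N(1-t)\}$. Then $D_\theta$ is a copula exactly for $-1/N^2\le\theta\le1/N$. The validity of the endpoint $\theta=1/N$ is obtained in \cite[Theorem 2.6]{KPS} by smoothing the generators and examining the density region by region.
\end{ex}

\section{The theorem}

Assumption B4 is needed only to express the upper endpoint in terms of $G$.

\begin{theo}[Adwan and Sottocornola]\label{th_main}
If $f$ and $g$ satisfy B1, B2, B3 and B4, then
$$
D_\theta\ \text{is a copula}\quad\Longleftrightarrow\quad\theta\in\left[\frac1{\alpha_1},\frac1{\alpha_2}\right].
$$
\end{theo}

\begin{proof}
We have $G=fg+fq+gp-pq$, and \eqref{eq_conc} gives $(1-f)(1-g)\le pq\le ab$. Therefore
\begin{equation}\label{eq_bounds}
-ab\ \le\ G\ \le\ f\cdot(1+q)+g\cdot(1+p)-1\ \overset{\mathrm{B4}}{\le}\ \max\{a,b\}.
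\end{equation}
Since $G(1,1)=-ab$, $G(1,0)=a$ and $G(0,1)=b$, we get $\alpha_1=-ab$ and $\alpha_2=\max\{a,b\}$. Now apply Theorem \ref{th_range}.
\end{proof}

The proof is complete. We close with two comments on the assumptions.

\begin{rem}
Assumption B4 can be omitted from Theorem \ref{th_main} when $\max\{a,b\}\ge2$, but not in general.
\end{rem}

\begin{proof}
Put $m=\max\{a,b\}$. We used B4 only to obtain $G\le m$. The numbers $x=f+p$ and $y=g+q$ lie in $[1,m]$, and
$$
G=xy-2pq\le xy-2(x-1)(y-1).
$$
The right-hand side is affine in each variable. Its values at the corners of $[1,m]^2$ are $1$, $m$, $m$ and $m-(m-1)(m-2)$, so $G\le m$ when $m\ge2$.

For the second claim take $f(t)=g(t)=\min\{1-t/4,\ 3(1-t)/2\}$, a strictly decreasing variant of the example in \cite[Section 6]{AS}. Here $m=3/2$, so $D_{2/3}$ is a copula by Theorem \ref{th_range}. But for $u>2/5$ we have $G(u,u)=9/4-9u^2/2$, which tends to $153/100$ as $u\downarrow2/5$. Thus $2/3>1/\sup G$.
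\end{proof}

\begin{rem}\label{rem_inf}
Let $f$ and $g$ be continuous and satisfy B1, B2 and B3, with $a$ or $b$ infinite. Then $\inf G=-\infty$, $\sup G=+\infty$, and $D_\theta$ is a copula exactly for $\theta=0$. So Theorem \ref{th_main} extends to this case, with the convention $1/(\pm\infty)=0$.
\end{rem}

\begin{proof}
Say $a=\infty$, and fix $v\in(0,1)$ where $g'$ exists. As $u\to1$ we have $f\to0$, $w\to1$ and $p\to\infty$, so
$$
G/p\to g-q,\qquad c/p\to-\theta(g-q).
$$
The function $g-q=(vg)'$ takes both signs, because $vg$ vanishes at $0$ and $1$ and is positive in between. Hence $G$ is unbounded in both directions. If $\theta\ne0$, then $c<0$ at some interior point where $w>0$. Near that point the generators are Lipschitz and $c$ stays negative, so Remark \ref{rem_c}, whose proof is local, gives a rectangle of negative volume. Finally, $D_0=uv$ is a copula.
\end{proof}

\end{document}
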